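# Critical Times for Passive Stopping of an Elastic Rod under Finite-Dimensional Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal vibrations of a thin elastic rod are to be cancelled by end loads and by a normal force that is spatially constant on each of $N\ge2$ control elements. The elements are homogeneous, and a wave crosses each in the same time $\lambda$. Without constraints, every state can be brought to rest in time $2\lambda$. We ask how long this takes if the actuators, which are ideal and may be interconnected in any way, supply no energy. The critical time is found exactly for arbitrary passive control, for a fixed linear passive network that must empty the rod at one instant, and for such a network that must keep it at rest. Up to $O(\lambda)$, these times equal $1/4$, $\sqrt3/4$, and $1/2$ of the fundamental period. The last two values are lower bounds for every inhomogeneous rod with any linear time-invariant passive actuation. In particular, no such actuation stops a uniform rod permanently sooner than two matched dashpots at its ends.

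## 1 Introduction

A rod or a string driven by finitely many inputs cannot be stopped arbitrarily fast, because waves need time to reach the actuators. Kostin and Gavrikov [1, 2] determined this critical time for a uniform rod with end loads and $N$ equal piezoelectric elements. It is $2\lambda$, where $\lambda$ is the travel time along one element, so it tends to zero as the elements are refined. Reachable states for point sources at arbitrary positions on a line have recently been described in [3]. In these works the actuators may deliver any amount of energy.

Piezoelectric elements are often used without a power source. They are shunted by resistors and coils [4], joined into electrical networks [5], or switched between circuits [6]. Passive devices can also give exact rest in finite time. Two matched end dashpots absorb all waves in a uniform rod in time $N\lambda$ (cf. [7]), and a singular distributed damping also extinguishes all motions of a string [8, 9]. This raises a question about the structure of [1]: how much of the gain from $N\lambda$ to $2\lambda$ is due to the additional inputs, and how much to the energy they supply?

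The closest results known to us come from other fields. The Mandelstam–Tamm bound [10] is the quantum counterpart of the quarter period obtained below. Kiukas, Ruschhaupt, Schmidt, and Werner [11] bounded the mean absorption time of a quantum state by dilating a contraction semigroup, and we use their approach in Subsect. 4.4. Fejér's inequality for nonnegative trigonometric polynomials [12], whose continuous version is due to Bohman [13], was related to nilpotent contractions by Haagerup and de la Harpe [14]. It is also known that switching can overcome limits on time-invariant impedance matching [15]. These results do not give the least stopping time of a structure with prescribed ports.

Here that time is found for rods whose elements have a common travel time and arbitrary impedances. We obtain (i) the exact relation between the control time and the permitted overshoot of energy, (ii) the first instant at which a fixed linear passive network can have removed all the energy, and (iii) the first instant from which such a network can keep the rod at rest. Each bound is attained by an explicit feedback. For a uniform rod, the answer to (iii) is exactly $N\lambda$, so the interior elements give no gain. Switched dampers need only $(1+\lceil N/2\rceil)\lambda$. The answer to (ii) rests on a sharp inequality for positive definite sequences with three consecutive zeros, which we have not found in the literature.

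Section 2 describes the system and the two control problems. In Sect. 3, the dynamics is split into plane rotations. The critical times, the bounds for general rods, and examples are given in Sect. 4. Section 5 lists open questions.

## 2 Statement of the Control Problem

### 2.1 Equations of Motion and Energy Balance

The rod occupies $(-L,L)$. Its density $\rho$ and stiffness $\kappa$ are bounded above and below by positive constants. The nodes $-L=x_0<\dots<x_N=L$, $N\ge2$, divide it into control elements. As in [1], the displacement $v$ obeys

$$
\rho v_{tt}=(\kappa v_x+f)_x,\qquad (\kappa v_x+f)|_{x=-L}=f_0(t),\qquad (\kappa v_x+f)|_{x=L}=f_{N+1}(t), \tag{1}
$$

where $f=f_k(t)$ on $(x_{k-1},x_k)$ and all $f_k$ are locally square integrable. The actuators are ideal: these forces are the inputs. The motion depends only on the jumps $g_n=f_{n+1}-f_n$, $n=0,\dots,N$. With the nodal velocities $y_n=v_t(t,x_n)$, the energy satisfies

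$$
W(t)=\frac12\int_{-L}^{L}(\rho v_t^2+\kappa v_x^2)\,dx,\qquad W(t)-W(0)=\int_0^t g\cdot y\,dt'. \tag{2}
$$

A *state* is a pair $(v_x,v_t)\in L^2\times L^2$. *Rest* means $W=0$, and the final position is not prescribed. The least positive eigenfrequency of the free rod is denoted by $\omega$.

Except in Subsect. 4.4, the rod is assumed to be *stepped*. This means that $\rho=\rho_k$ and $\kappa=\kappa_k$ are constant on the $k$th element, and that the travel time $(x_k-x_{k-1})\sqrt{\rho_k/\kappa_k}=\lambda$ does not depend on $k$. The impedances $z_k=\sqrt{\rho_k\kappa_k}$ are arbitrary. We put

$$\theta=\omega\lambda .$$

For the uniform rod of [1], $\theta=\pi/N$.

### 2.2 Passive Controls and Critical Times

**Problem 1.** *Given $K\ge1$, find the least time $T_b(K)$ in which every initial state can be brought to rest with $W(t)\le K^2W(0)$ throughout the motion.*

By (2), the case $K=1$ means that the accumulated work of the actuators is never positive. It covers all passive devices without initial energy, including nonlinear and switched ones.

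Fixed linear devices are described in scattering form. Let $Z=\operatorname{diag}(z_n+z_{n+1})_{n=0}^N$ with $z_0=z_{N+1}=0$, and put

$$
w^{\rm in}=\tfrac12(Z^{1/2}y-Z^{-1/2}g),\qquad w^{\rm out}=\tfrac12(Z^{1/2}y+Z^{-1/2}g). \tag{3}
$$

Then $g\cdot y=|w^{\rm out}|^2-|w^{\rm in}|^2$. A *passive network* is a law $w^{\rm out}=\mathcal Sw^{\rm in}$, where $\mathcal S$ is a linear operator on $L^2_{\rm loc}([0,\infty);\mathbb R^{N+1})$ that commutes with delays and satisfies

$$
\int_0^t|\mathcal Sw|^2\,dt'\le\int_0^t|w|^2\,dt'\quad\text{for all }w\text{ and }t>0. \tag{4}
$$

Such an operator is causal. It may couple all the nodes and have arbitrary memory.

**Problem 2.** *A passive network **empties** the rod at time $T$ if $W(T)=0$ for every initial state. It **stops** the rod at time $T$ if $W(t)=0$ for all $t\ge T$ and every initial state. Find the least emptying time $T_e$ and the least stopping time $T_s$ over all passive networks.*

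The two times can differ because a network may return the energy it has stored. An emptying network gives permanent rest if it is disconnected at time $T$.

## 3 Solution to the Direct Dynamic Problem for a Stepped Rod

### 3.1 Traveling Waves

The elements have $2N$ ends in total. At each end, define the arriving and departing waves

$$
a_i=\tfrac12\big(\sqrt z\,v_t\mp\kappa v_x/\sqrt z\big),\qquad b_i=\tfrac12\big(\sqrt z\,v_t\pm\kappa v_x/\sqrt z\big).
$$

Here $z$ is the impedance of the element, and the upper signs refer to its right end. Let $J$ be the permutation of $\mathbb R^{2N}$ that exchanges the two ends of every element. Define the matrix $B$ by $(By)_i=\sqrt z\,y_n$, where the end $i$ lies at $x_n$. Then $B^{\rm T}B=Z$. D'Alembert's formula, continuity of the velocity, and the balance of forces give

$$
a(t+\lambda)=Jb(t),\qquad a+b=By,\qquad g=B^{\rm T}(b-a). \tag{5}
$$

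Let $P$ be the orthogonal projector onto the range $\mathcal V$ of $B$, and let $Q=I-P$. We identify $\mathbb R^{N+1}$ with $\mathcal V$ through the isometry $BZ^{-1/2}$. Then $w^{\rm in}=Pa$, $w^{\rm out}=Pb$, and $Qb=-Qa$. Writing $w=w^{\rm out}$, we obtain

$$
a(t+\lambda)=J\big(w(t)-Qa(t)\big),\qquad W(t)=\int_t^{t+\lambda}|a|^2\,dt'. \tag{6}
$$

Initial states correspond one to one to functions $a\in L^2(0,\lambda;\mathbb R^{2N})$. Any $\mathcal V$-valued $w\in L^2_{\rm loc}$ may serve as the control, since (5) recovers the forces. Free motion corresponds to $w=Pa$.

### 3.2 Splitting into Plane Rotations

The next statement is the classical decomposition for a pair of subspaces [16], applied to (6).

**Lemma 1.** *There are orthonormal vectors $d_j\in\mathcal V^\perp$, $e_j\in\mathcal V$ and angles $\theta_j\in[\theta,\pi-\theta]$, $j=1,\dots,N-1$, with $\theta_1=\theta\le\pi/2$, such that the coordinates $q_j=a\cdot d_j$, $p_j=a\cdot e_j$, $w_j=w\cdot e_j$ satisfy*

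$$
\begin{aligned}q_j(t+\lambda)&=c_jq_j(t)-s_jw_j(t),\\ p_j(t+\lambda)&=s_jq_j(t)+c_jw_j(t),\end{aligned}\qquad c_j=\cos\theta_j,\quad s_j=\sin\theta_j. \tag{7}
$$

*The orthogonal complement $\mathcal V_\circ$ of these vectors lies in $\mathcal V$, and the components in it satisfy $a_\circ(t+\lambda)=Jw_\circ(t)$.*

*Proof.* Choose an orthonormal eigenbasis $d_j$ of the symmetric contraction $-QJQ$ on $\mathcal V^\perp$, with eigenvalues $c_1\ge\dots\ge c_{N-1}$.

If $|c_j|=1$, then $Jd_j=\pm d_j$. The condition $B^{\rm T}d_j=0$ makes the component at $x_0$ vanish. Using these two relations alternately along the rod gives $d_j=0$, which is impossible. Thus $c_j=\cos\theta_j$ with $0<\theta_j<\pi$. Multiplication of the components at $x_n$ by $(-1)^n$ commutes with $Q$ and anticommutes with $J$. Hence the eigenvalues are symmetric about zero, and $\theta_j\in[\theta_1,\pi-\theta_1]$.

Define $e_j\in\mathcal V$ by $-Jd_j=c_jd_j+s_je_j$. These vectors are orthonormal because $J$ is orthogonal, and $J^2=I$ gives $Je_j=-s_jd_j+c_je_j$. This proves (7) and the invariance of $\mathcal V_\circ$ under $J$.

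A free motion of frequency $\nu$ exists exactly when $e^{i\nu\lambda}$ is an eigenvalue of $J(P-Q)$. These eigenvalues are $e^{\pm i\theta_j}$ and, on $\mathcal V_\circ$, numbers $\pm1$. Therefore $\omega\lambda=\theta_1$. ∎

### 3.3 A Test State

Write the time horizon as $T=M\lambda+\tau_0$ with an integer $M$ and $0\le\tau_0<\lambda$. Choose a function $h$ of unit $L^2$ norm supported in $(\tau_0,\lambda)$. The *test state* is $a=hd_1$ on $(0,\lambda)$, so that $W(0)=1$. For any motion starting from it, put

$$
\phi_k=\int h(t)q_1(t+k\lambda)\,dt,\qquad \chi_k=\int h(t)w_1(t+k\lambda)\,dt .
$$

Then $\phi_0=1$. By (6), (7), and the Cauchy–Schwarz inequality,

$$
\phi_{k+1}=c_1\phi_k-s_1\chi_k,\qquad \phi_k^2\le W(\tau_0+k\lambda),\qquad \phi_k^2+\chi_k^2\le W\big(\tau_0+(k+1)\lambda\big). \tag{8}
$$

In particular, $W(T)=0$ implies $\phi_M=\phi_{M-1}=0$ and $M\ge2$.

## 4 Optimal Control Design

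### 4.1 Bounded Energy and Switched Dampers

**Theorem 1.** *For a stepped rod and $K\ge1$,*

$$
T_b(K)=\lambda\left(1+\left\lceil\frac{\arcsin(1/K)}{\theta}\right\rceil\right).
$$

*For $K=1$, this time is attained by viscous damping $g=-D(t)y$. The matrix $D(t)$ is symmetric, positive semidefinite, constant on each interval $(k\lambda,(k+1)\lambda)$, and independent of the initial state.*

*Proof.* Put $\beta=\arcsin(1/K)$.

*Step I: lower bound.* Suppose the test state is brought to rest at time $T$ with $W\le K^2$. For $k\le M-1$, write $\phi_k=K\sin\beta_k$ with $|\beta_k|\le\pi/2$. By (8), $|\chi_k|\le K\cos\beta_k$, and hence $\phi_{k+1}\ge K\sin(\beta_k-\theta)$. It follows that $\beta_{k+1}\ge\beta_k-\theta$, this being trivial when $\beta_k-\theta<-\pi/2$. Since $\beta_0=\beta$ and $\beta_{M-1}=0$, we get $M\ge1+\lceil\beta/\theta\rceil$.

*Step II: control law.* Set $w_\circ=0$, so that $a_\circ=0$ for $t>\lambda$. Fix $j$ and $t\in(0,\lambda)$, and denote the values of $q_j,p_j,w_j$ at $t+k\lambda$ by $q[k],p[k],w[k]$. Multiplying $q[k]$ by $(-1)^k$, and $p[k],w[k]$ by $(-1)^{k+1}$, replaces $\theta_j$ by $\pi-\theta_j$ in (7). So we may assume $\theta\le\theta_j\le\pi/2$. With $m=\lceil\beta/\theta_j\rceil$, choose

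$$
w[k]=\begin{cases}Kq[0]\cos(\beta-k\theta_j),&k\le m-2,\\ q[m-1]\cot\theta_j,&k=m-1,\\ 0,&k\ge m.\end{cases}
$$

Then $q[k]=Kq[0]\sin(\beta-k\theta_j)$ for $k<m$, $q[m]=0$, and $q[k]=p[k]=0$ for $k>m$. Moreover,

$$q[k+1]^2+p[k+1]^2=q[k]^2+w[k]^2\le K^2q[0]^2 .$$

For $k=m-1$ this uses $0<\beta-(m-1)\theta_j\le\theta_j$. Thus $|a(t+k\lambda)|\le K|a(t)|$ for all $k$, and (6) gives the energy bound. The rod is at rest by the stated time.

*Step III: the case $K=1$.* Now $w[0]=0$ and $(q[k],p[k])=q[0](\cos k\theta_j,\sin k\theta_j)$ for $1\le k<m$. Hence $w[k]=r_kp[k]$, where $r_k=0$ for $k=0$ and $k\ge m$, and $r_k=1$ for $1\le k\le m-2$. If $m\ge2$, the remaining coefficient is

$$r_{m-1}=\cot\theta_j\,\cot\big((m-1)\theta_j\big)\in(0,1].$$

Therefore $w^{\rm out}=R(t)w^{\rm in}$ with a symmetric piecewise constant matrix $0\le R\le I$. By (3), this is the law $g=-Dy$ with $D=Z^{1/2}(I-R)(I+R)^{-1}Z^{1/2}$. ∎

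The time $2\lambda$ of [1] is thus available exactly when $K\ge1/\sin\theta$. To bring the test state of a uniform rod to rest in that time, the actuators must multiply its energy by at least $1/\sin^2(\pi/N)\sim N^2/\pi^2$.

### 4.2 Reduction of Problem 2 to Positive Definite Sequences

A real sequence $(\phi_k)_{k\ge0}$ is *positive definite* if $\sum\gamma_k\gamma_l\phi_{|k-l|}\ge0$ for all finite real sequences $\gamma$. We always normalize it by $\phi_0=1$. By Herglotz's theorem, these are exactly the sequences $\phi_k=\int\cos k\xi\,d\mu(\xi)$ with a probability measure $\mu$ on $[0,\pi]$. In particular,

$$
\operatorname{Re}\sum_{k\ge0}\phi_k\zeta^k>\tfrac12\quad\text{for }|\zeta|<1. \tag{9}
$$

We consider two conditions:

$$
\text{(E)}\quad\phi_{M-1}=\phi_M=\phi_{M+1}=0;\qquad\qquad\text{(S)}\quad\phi_k=0\ \text{ for all }k\ge M-1 .
$$

**Theorem 2.** *If a passive network empties (stops) a stepped rod at time $T$, then $M=\lfloor T/\lambda\rfloor\ge2$, and there is a positive definite sequence with $\phi_1\ge\cos\theta$ that satisfies (E) (respectively (S)). Conversely, such a sequence with $M\ge2$ yields a passive network that empties (stops) the rod at time $M\lambda$.*

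*Proof. Step I: the zeros.* Extend all signals by zero to $t<0$, and consider the closed loop with a source $\sigma$:

$$
a(t)=\sigma(t)+J(\mathcal SPa-Qa)(t-\lambda). \tag{10}
$$

By causality, it is solved uniquely on successive intervals of length $\lambda$. The map $\sigma\mapsto a$ is linear and commutes with delays. Initial states are sources supported in $(0,\lambda)$.

Let $A$ be the solution for the test state $hd_1$, and define $\phi_k$ as in Subsect. 3.3. Since $Pd_1=0$, the function $hd_1$ itself solves (10) with the source $h(t)d_1+h(t-\lambda)Jd_1$. By subtraction, $A(t+\lambda)$, $t>0$, is the motion with the initial state $-hJd_1$. Hence $\phi_1=-d_1\cdot Jd_1=\cos\theta$.

If the network empties the rod, then (8) gives $M\ge2$ and $\phi_{M-1}=\phi_M=0$. The second motion also has $W(T)=0$, which gives $\phi_{M+1}=0$. If the network stops the rod, (8) gives (S).

*Step II: positive definiteness.* The source $\sigma=\sum_k\gamma_kh(t-k\lambda)d_1$ produces $a=\sum_k\gamma_kA(t-k\lambda)$. By (4) and (10), $\int_0^t|a-\sigma|^2\le\int_0^t|a|^2$. Taking $t$ beyond the support of $\sigma$, we find

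$$
0\le2\int a\cdot\sigma-\int|\sigma|^2=2\sum_{k\ge l}\gamma_k\gamma_l\phi_{k-l}-\sum_k\gamma_k^2=\sum_{k,l}\gamma_k\gamma_l\phi_{|k-l|}.
$$

*Step III: synthesis.* Conversely, let a sequence be given. Put $r_j=c_j/\phi_1\in[-1,1]$. If $\phi_1=0$, then all $c_j$ vanish, and we put $r_j=0$. Following the first step of Schur's algorithm [17], define

$$
\Phi_j(\zeta)=\sum_{k\ge0}\phi_k(r_j\zeta)^k,\qquad C_j=\frac{1-1/\Phi_j}{\zeta},\qquad S_j=\frac{c_j-C_j}{\zeta(1-c_jC_j)}. \tag{11}
$$

By (9), $|1-1/\Phi_j|<1$ in the unit disk. The Schwarz lemma gives $|C_j|\le1$. Since $C_j(0)=c_j$, a second application shows that $S_j$ is analytic and $|S_j|\le1$. Its Taylor coefficients are real. Substitute the delay by $\lambda$ for $\zeta$, and set

$$w_j=S_jp_j,\qquad w_\circ=0 .$$

Parseval's identity and causality show that this law satisfies (4).

*Step IV: the response.* Fix $j$ and $t\in(0,\lambda)$, and start (7) from $(q[0],p[0])=(1,0)$. The generating functions obey

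$$
\hat q=1+\zeta(c_j\hat q-s_jS_j\hat p),\qquad \hat p=\zeta(s_j\hat q+c_jS_j\hat p).
$$

Eliminating $\hat p$ gives

$$
\hat q=\Big(1-\zeta\,\frac{c_j-\zeta S_j}{1-c_j\zeta S_j}\Big)^{-1}=\frac1{1-\zeta C_j}=\Phi_j .
$$

Thus $q[k]=r_j^k\phi_k$. By (7), $s_jp[k]=q[k-1]-c_jq[k]$ for $k\ge1$. Under (E), the pair $(q[k],p[k])$ therefore vanishes for $k=M$ and $k=M+1$.

Because $p[0]=0$, the same sequence advanced by one step is the response to $(q[1],p[1])=(c_j,s_j)$. This vector and $(1,0)$ span the plane, so every response vanishes at $k=M$. Also $a_\circ=0$ for $t>\lambda$. Hence $W(M\lambda)=0$. Under (S), the argument applies to all $k\ge M$. ∎

### 4.3 Solution of the Extremal Problems

Condition (S) is covered by Fejér's inequality [12]:

$$
b_0+2\sum_{k=1}^nb_k\cos k\xi\ge0\ \text{ for all }\xi\quad\Longrightarrow\quad b_1\le b_0\cos\frac{\pi}{n+2}. \tag{12}
$$

Condition (E) leaves the tail of the sequence free and needs a different bound.

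**Lemma 2.** *Let $M\ge2$ and $\alpha=\pi/(2M)$. The maximum of $\phi_1$ over positive definite sequences satisfying (E) equals $\cos2\alpha/\cos\alpha$.*

*Proof.* The sequence

$$
\phi_k=\frac{\sin3\alpha\,\cos k\alpha+\sin\alpha\,\cos3k\alpha}{\sin3\alpha+\sin\alpha} \tag{13}
$$

is positive definite and satisfies (E). It has $\phi_1=\sin4\alpha/(2\sin2\alpha\cos\alpha)=\cos2\alpha/\cos\alpha$.

For $M=2$, the upper bound is part of (E). Let $M\ge3$, and put

$$\bar u=\cos\alpha\cos2\alpha,\qquad \delta=\sin\alpha\sin2\alpha,\qquad \eta=\frac1{M\sin\alpha}\le\frac23 .$$

We claim that for all $\xi$

$$
F:=\cos2\alpha-\cos\alpha\cos\xi+\sin\alpha\sin\xi\sin M\xi+\eta(\cos\xi-\bar u)\cos M\xi\ \ge0. \tag{14}
$$

The last two terms are combinations of $\cos M\xi$ and $\cos(M\pm1)\xi$. Under (E), integration of (14) against $\mu$ therefore gives $\cos2\alpha-\phi_1\cos\alpha\ge0$, as required.

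*Step I: double zeros.* Regard $F$ as a polynomial of degree at most $M+1$ in $u=\cos\xi$. The Chebyshev polynomial $\Pi(u)=\cos M\xi$ has the roots $u_k=\cos\xi_k$, where $\xi_k=(2k-1)\alpha$, $k=1,\dots,M$. Note that $u_1=\bar u+\delta$ and $u_2=\bar u-\delta$. Since $\sin M\xi_k=(-1)^{k-1}$,

$$
F(u_k)=\cos2\alpha-\cos(4l+2)\alpha\ge0\quad\text{for }k\in\{2l+1,2l+2\},\ k\le M. \tag{15}
$$

In particular, $F(u_1)=F(u_2)=0$. At both $\xi_1$ and $\xi_2$, direct differentiation gives $dF/d\xi=\sin2\alpha-\eta M\delta=0$. So these zeros are at least double.

*Step II: the range $u>u_3$.* Expansion in partial fractions gives

$$
\frac{F(u)}{(u-u_1)(u-u_2)\Pi(u)}=\sum_{k=3}^M\frac{(-1)^{k-1}t_k}{u-u_k},\qquad t_k=\frac{F(u_k)\sin\xi_k}{M(u_1-u_k)(u_2-u_k)}\ge0 .
$$

The function $\sin\xi/(u_2-\cos\xi)$ decreases on $(\xi_2,\pi)$, since its derivative has the sign of $u_2\cos\xi-1$. The factors $1/(u_1-u_k)$ and $1/(u-u_k)$ also decrease with $k$. For odd $k<M$, (15) gives $F(u_k)=F(u_{k+1})$. Hence every negative term is dominated by the preceding positive one, and the sum is nonnegative. The denominator on the left equals $2^{M-1}(u-u_1)^2(u-u_2)^2\prod_{k\ge3}(u-u_k)\ge0$. Thus $F\ge0$.

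*Step III: the range $-1\le u\le u_3$.* By the Cauchy–Schwarz inequality,

$$
F\ge(\cos2\alpha-u\cos\alpha)-\big[(1-u^2)\sin^2\alpha+\eta^2(u-\bar u)^2\big]^{1/2}.
$$

The first term is nonnegative because $u\le\bar u$. Its square minus the square of the second term is

$$(1-\eta^2)(u-\bar u)^2-\delta^2 .$$

This is positive, since $1-\eta^2\ge5/9$ and $\bar u-u\ge\bar u-u_3=\delta(1+4\cos2\alpha)\ge3\delta$. ∎

**Theorem 3.** *For a stepped rod,*

$$
T_s=\lambda\left\lceil\frac\pi\theta\right\rceil,\qquad T_e=\lambda\left\lceil\frac{\pi}{2\alpha_*}\right\rceil,\qquad \alpha_*=\arccos\frac{\cos\theta+\sqrt{8+\cos^2\theta}}4 .
$$

*Both times are attained by networks (11) with rational functions $S_j$. For a uniform rod, $T_s=N\lambda$.*

*Proof.* Under (S), inequalities (9) and (12) give $\phi_1\le\cos(\pi/M)$. Equality holds for the normalized autocorrelation of the finite sequence $\sin(\pi l/M)$, $l=1,\dots,M-1$, which is positive definite and satisfies (S). By Theorem 2, $T_s/\lambda$ is the least $M\ge2$ with $\cos(\pi/M)\ge\cos\theta$.

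Similarly, by Lemma 2, $T_e/\lambda$ is the least $M\ge2$ with $\cos2\alpha\ge\cos\theta\cos\alpha$. This quadratic inequality in $\cos\alpha$ is equivalent to $\alpha\le\alpha_*$. Both extremal sequences have rational generating functions, so the $S_j$ are rational. ∎

If the elements of a given stepped rod are subdivided, $\omega$ stays fixed while $\lambda\to0$. Since $\alpha_*=\theta/\sqrt3+O(\theta^3)$,

$$
T_b(1)=\frac{\pi}{2\omega}+O(\lambda),\qquad T_e=\frac{\sqrt3\,\pi}{2\omega}+O(\lambda),\qquad T_s=\frac\pi\omega+O(\lambda). \tag{16}
$$

In this limit, the two frequencies in (13) become $\omega/\sqrt3$ and $\sqrt3\,\omega$. They are the frequencies of an oscillator carrying an undamped tuned absorber with mass ratio $4/3$. The same ratio $1:3$ occurs in perfect state transfer along a chain of four spins [18].

*Remark.* The end loads play a small role. The vector $\mathbf n=B(1,\dots,1)^{\rm T}$ is fixed by $J$ and lies in $\mathcal V_\circ$. By (5), $f_{N+1}-f_0=\mathbf n\cdot(a(t+\lambda)-a(t))$. Without end loads, only states with $\mathbf n\cdot a=0$ can therefore be brought to rest. On these states, the controls above can be realized with $f_0=f_{N+1}=0$. The states $hd_1$ and $-hJd_1$ belong to this class, so it has the same three critical times.

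### 4.4 Arbitrary Rods and Actuators

The last two limits in (16) remain lower bounds if the rod and the actuators are arbitrary, and they persist in a quantitative form when a small residual energy is allowed.

Let $\rho$ and $\kappa$ be any coefficients bounded above and below by positive constants. Let $H$ be the space of states with the norm $\sqrt W$. By a *linear time-invariant passive actuation* we mean a strongly continuous contraction semigroup $\mathcal T(t)$ on $H\oplus H_c$, where the real Hilbert space $H_c$ holds the states of the device. We require only that the $H$-component of every trajectory be a strain–velocity pair: the time derivative of its first entry equals the space derivative of its second, in the sense of distributions. Nothing is assumed about where the forces act. Define

$$\varepsilon(t)=\sup\sqrt{W(t)/W(0)},$$

where the supremum is over nonzero initial states in $H\oplus\{0\}$.

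**Theorem 4.** *Let $T>0$ and $\tau=\omega T/\pi$. For every such rod and every linear time-invariant passive actuation:*

*(i) $\varepsilon(T)\ge\frac25\left(\frac34-\tau^2\right)$;*

*(ii) if $\tau<1$, then $\sup_{t\ge T}\varepsilon(t)\ge\varepsilon_0(\tau)>0$, where $\varepsilon_0$ depends only on $\tau$.*

*Proof.* Let $\psi$ be the first elastic mode of the free rod, with $\int\rho\psi^2dx=2$. The states $X_1=(\psi'/\omega,0)$ and $X_2=(0,\psi)$ are orthonormal. Testing the strain–velocity relation with $\kappa\psi'\in H_0^1$ gives

$$\tfrac{d}{dt}\langle\mathcal T(t)X,X_1\rangle=\omega\langle\mathcal T(t)X,X_2\rangle\quad\text{for all }X .$$

Hence the generator $\mathcal A$ satisfies $\mathcal A^*X_1=\omega X_2$.

The quadratic form $\langle\mathcal A^*Y,Y\rangle$ is nonpositive and vanishes at $X_1$. Its first variation there is therefore zero:

$$\langle\mathcal A^*Y,X_1\rangle=-\omega\langle Y,X_2\rangle\quad\text{for all }Y\in D(\mathcal A^*).$$

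Thus $X_1\in D(\mathcal A)$ and $\mathcal AX_1=-\omega X_2$ (cf. [11]). For $\phi(t)=\langle\mathcal T(|t|)X_1,X_1\rangle$ and $t\ge0$, we obtain

$$
\phi'(t)=\omega\langle\mathcal T(t)X_1,X_2\rangle,\qquad \phi''(t)=-\omega^2\langle\mathcal T(t)X_2,X_2\rangle .
$$

So $\phi\in C^2(\mathbb R)$, and $|\phi^{(i)}(t)|\le\omega^i\varepsilon(t)$ for $i=0,1,2$ and $t\ge0$. Every strongly continuous contraction semigroup is a compression of a unitary group [19]. Consequently $\phi(t)=\int\cos\nu t\,d\mu(\nu)$ for a probability measure $\mu$, and $\int\nu^2d\mu=-\phi''(0)=\omega^2$.

(i) Put $\xi=2\alpha r$ in (14), divide by $2\alpha^2$, and let $M\to\infty$. This gives

$$
r^2-\tfrac34+r\sin\pi r+\tfrac2\pi\left(\tfrac54-r^2\right)\cos\pi r\ge0\quad\text{for all real }r .
$$

Substituting $r=\nu T/\pi$ and integrating against $\mu$, we get

$$
\frac34-\tau^2\le-\frac T\pi\phi'(T)+\frac5{2\pi}\phi(T)+\frac{2T^2}{\pi^3}\phi''(T)\le\Big(\tau+\frac5{2\pi}+\frac{2\tau^2}\pi\Big)\varepsilon(T).
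$$

For $\tau^2\le3/4$, the last factor in parentheses is at most $\sqrt3/2+4/\pi<5/2$. For larger $\tau$ there is nothing to prove.

(ii) Choose $n\ge2$ and then $r\in(0,1)$, both depending only on $\tau$, so that

$$r\Big(1-\frac{\pi^2\tau^2}{2n^2}\Big)>\cos\frac\pi{n+1}.$$

The sequence $\phi_k=\phi(kT/n)$ is positive definite, and $\phi_1\ge1-\pi^2\tau^2/(2n^2)$. For $k\ge n$ we have $|\phi_k|\le\bar\varepsilon:=\sup_{t\ge T}\varepsilon(t)$. By (9),

$$1+\frac{2\bar\varepsilon}{1-r}+2\sum_{k=1}^{n-1}r^k\phi_k\cos k\xi\ge0 .$$

Now (12) yields $r\phi_1\le\big(1+\frac{2\bar\varepsilon}{1-r}\big)\cos\frac\pi{n+1}$. This bounds $\bar\varepsilon$ below by a positive number depending only on $\tau$. ∎

The thresholds $\tau=\sqrt3/2$ and $\tau=1$ cannot be raised. Indeed, a real rational function bounded by one in the disk has a state-space realization with a contractive system matrix (the bounded real lemma). With delay lines of length $\lambda$ as memory, the networks of Theorem 3 thus define contraction semigroups, and (16) applies.

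For a uniform rod, $\pi/\omega$ is the travel time from one end to the other. The dashpots $g_0=-zy_0$, $g_N=-zy_N$ reflect no waves and stop the rod in exactly this time. By Theorem 4, they are time optimal among all linear time-invariant passive actuations, for any number and placement of control elements.

### 4.5 Examples

The table gives the critical times of a uniform rod in units of $\lambda$. Its last row is the least energy overshoot that permits the time $2\lambda$.

| $N$ | 2 | 4 | 8 | 16 | 100 |
|---|---|---|---|---|---|
| $T_b(1)/\lambda$ | 2 | 3 | 5 | 9 | 51 |
| $T_e/\lambda$ | 2 | 4 | 7 | 14 | 87 |
| $T_s/\lambda$ | 2 | 4 | 8 | 16 | 100 |
| $1/\sin^2\theta$ | 1 | 2 | 6.83 | 26.3 | 1014 |

The example in [1] has $N=4$, $\lambda=1/2$, and $T=13/8$. No fixed passive network empties the rod within this horizon, because $T_e=2$. Switched dampers bring every state to rest at $T_b(1)=3/2$. They use $D=Z$ on $(0,\frac12)$ and $(1,\frac32)$. On the middle interval, $R$ is the projector onto the span of $e_1$ and $e_3$.

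As an inhomogeneous example, take $N=3$ and $z_1=z_3$. Then $\cos\theta=z_1/(z_1+z_2)$. The rod can be stopped in one travel time $3\lambda$ if and only if $z_2\ge z_1$. In that case $\Phi_j=1+c_j\zeta$, and (11) gives the first-order filters

$$
S_j(\zeta)=\frac{c_j^2}{1-c_j^2+c_j\zeta},\qquad c_{1,2}=\pm\cos\theta .
$$

## 5 Conclusions and Outlook

The critical times of a stepped rod have been found exactly under an energy bound and for fixed linear passive networks, together with controls that attain them. Each time depends on the rod only through $\lambda$ and the fundamental frequency. For a uniform rod, the time $2\lambda$ of [1] requires an energy overshoot of order $N^2$ for some initial states. Without an energy supply, the interior elements can at best approximately halve the time of the end dashpots. With a fixed linear passive network they do not shorten the time to permanent rest at all.

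The optimal laws assume ideal actuators and in general couple distant elements. It remains open how close one can come to $T_b(1)$ when each element has its own switched resistor, and how a finite piezoelectric capacitance changes the three times. For inhomogeneous rods with unequal travel times, Theorem 4 gives lower bounds only, and the exact values are not determined here.
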